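# Steady Nonhomogeneous Flows with a Prescribed Density Distribution: Existence for Generic Forces in 2D and a Robust Counterexample in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the stationary Stokes and Navier–Stokes equations with variable density, constant viscosity and no-slip walls in a smooth bounded domain. We ask whether there is a solution whose density has a given distribution. In three dimensions the answer is negative. In a ball with a figure-eight knotted tunnel, we construct a set of forces for which the density of a weak solution must be constant whenever it lies below a prescribed bound and is sufficiently close to one in $L^1$. This set is open among the $C^2$ fields that vanish on the boundary together with their gradients. If the force is not multiplied by the density, closeness to one is not needed. In two dimensions, for generic forces in the same class and for all analytic forces that are $C^1$ up to the boundary, every bounded nonconstant distribution is realized by infinitely many solutions. No smallness is required there.

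## 1. Introduction

This paper concerns the steady motion of a nonhomogeneous incompressible fluid in a closed container. Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$. We consider the system

$$
\begin{cases}
\kappa\,\operatorname{div}(\rho u\otimes u)-\Delta u+\nabla\pi=\rho^\beta f&\text{in }\Omega,\\
\operatorname{div}(\rho u)=0,\qquad \operatorname{div}u=0&\text{in }\Omega,\\
u=0&\text{on }\Gamma.
\end{cases}\tag{1}
$$

The unknowns are the velocity $u$, the pressure $\pi$ and the density $\rho\ge0$. The constant viscosity has been scaled to one. The values $\kappa=0$ and $\kappa=1$ give the Stokes and Navier–Stokes equations. The value $\beta=1$ gives the usual force $\rho f$, and $\beta=0$ gives the force $f$, with the convention $\rho^0=1$.

System (1) has solutions of any constant density, so the composition of the fluid must be specified separately. In the evolution problem, the volume occupied by each range of densities is conserved [1, Chapter 2]. It is therefore natural to fix a compactly supported probability measure $\nu$ on $[0,\infty)$ and to require

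$$
\int_\Omega\varphi(\rho)\,dx=|\Omega|\int\varphi\,d\nu\qquad\text{for all }\varphi\in C(\mathbb R).\tag{2}
$$

For two immiscible fluids, (2) prescribes their densities and volumes. We call (1), (2) *problem NS-PD*. To our knowledge, the idea of parametrizing steady states by the distribution of the density goes back to the discussion of stationary problems by P.-L. Lions [1, Chapter 2]. For the planar Euler equations, a local parametrization by the distribution of vorticity was obtained by Choffrut and Šverák [2].

The existing theory rests on Frolov's representation $\rho=\eta(\psi)$, where $\psi$ is the stream function [3]. Santos [4] allowed discontinuous profiles $\eta$, and He and Liao [5] allowed density-dependent viscosity. The representation also underlies the control problems of Illarionov [6] and of Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez [7], whose paper is our starting point. In three dimensions, He [8] constructed solutions under symmetry assumptions. These works fix the profile $\eta$ and do not control the amount of each fluid. They also leave open whether the need for a stream function is only a limitation of the method.

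We prove two results.

* **Two dimensions (Theorem 1).** Let $f\in C^1(\overline\Omega)$. If $\beta=1$, assume that $\operatorname{curl}f\ne0$ almost everywhere on $\{f\ne0\}$, or that $\operatorname{curl}f\equiv0$. Then problem NS-PD is solvable for every $\nu$. It has infinitely many solutions unless $\nu$ is a point mass.
* **Three dimensions (Theorem 2, the main result).** Let $\overline\Omega$ be diffeomorphic to the exterior of the figure-eight knot, and let $R\ge1$. Among the $C^2$ fields that vanish on $\Gamma$ together with their gradients, there is a nonempty open set of forces with the following property. Problem NS-PD has no solution for any $\nu$ on $[0,R]$ other than a point mass, provided, when $\beta=1$, that $\int|t-1|\,d\nu$ is small.

Thus two fluids of almost equal density, driven by a small smooth force, may have no steady configuration at all.

The container and the reference flow in Theorem 2 come from MacKay [9]. He constructed a steady mixing flow with no-slip boundary that is structurally stable among $C^3$ volume-preserving no-slip fields. Robust hyperbolicity after a related blow-up construction appears in Berger and Turaev [10]. Those results concern smooth perturbations. Here the density is unknown and merely bounded, and it acts back on the velocity, which need not be $C^2$. We therefore prove an ergodicity criterion in Sobolev regularity, together with a weighted Stokes estimate that places the velocity of every solution under consideration within its scope. In two dimensions the difficulty is different: approximate solutions may converge to a fine mixture on the set where the fluid is at rest, and (2) is then lost.

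Section 2 contains notation and basic estimates. Sections 3 and 4 treat dimensions two and three and can be read independently. Section 5 gives consequences and remaining questions. Appendix A lists the main symbols.

## 2. Preliminaries

### 2.1. Notation and Function Spaces

We use the same notation for spaces of scalar and vector functions, and put

$$
\mathbf V=\{v\in H^1_0(\Omega):\operatorname{div}v=0\},\qquad
\mathbf X=\{f\in C^2(\overline\Omega): f=0,\ \nabla f=0\text{ on }\Gamma\}.
$$

The space $\mathbf X$ carries the $C^2$ norm. We say that $\rho$ *has distribution $\nu$ on $D$* if (2) holds with $D$ in place of $\Omega$. This property is preserved under countable disjoint unions.

We recall two facts about a Sobolev function $\psi$. Its gradient vanishes almost everywhere on the preimage of a null set. If $\eta$ is a bounded Borel function with primitive $\tilde\eta$, then

$$
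\nabla\tilde\eta(\psi)=\eta(\psi)\nabla\psi.\tag{3}
$$

**Lemma 1** (see [11,12])**.** *Let $1<q<\infty$ and $k\ge1$. Let $h\in W^{k-2,q}(\Omega)$, and let $g\in W^{k-1,q}(\Omega)$ have mean zero. The problem*

$$-\Delta w+\nabla\pi=h,\qquad \operatorname{div}w=g,\qquad w|_\Gamma=0$$

*has a unique solution in $W^{1,q}\times L^q$ with $\int_\Omega\pi=0$. It satisfies*

$$\|w\|_{W^{k,q}}+\|\pi\|_{W^{k-1,q}}\le C\big(\|h\|_{W^{k-2,q}}+\|g\|_{W^{k-1,q}}\big).$$

When $g=0$, we write $w=Sh$.

### 2.2. Weak Solutions

**Definition 1** (Weak solution)**.** *A pair $(\rho,u)\in L^\infty(\Omega)\times\mathbf V$ is a weak solution of (1) if $\rho\ge0$, $\operatorname{div}(\rho u)=0$ in distributions, and*

$$\int_\Omega\nabla u:\nabla v+\kappa\int_\Omega\rho\,(u\cdot\nabla)u\cdot v=\int_\Omega\rho^\beta f\cdot v\qquad\text{for all }v\in\mathbf V.$$

*It solves problem NS-PD if (2) also holds.*

If $v,w\in\mathbf V$, $\rho\in L^\infty$ and $\operatorname{div}(\rho v)=0$, approximation of $w$ by test functions gives

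$$
\int_\Omega\rho\,(v\cdot\nabla)w\cdot w=0.\tag{4}
$$

**Lemma 2.** *Let $(\rho,u)$ be a weak solution with $\rho\le R$ and $a=\|\rho^\beta f\|_{L^\infty}\le1$. Then $\|u\|_{W^{2,12}}\le C_R\,a$.*

**Proof.** By (4), $\|u\|_{H^1}\le Ca$. Apply Lemma 1 repeatedly to $u=S(\rho^\beta f-\kappa\rho(u\cdot\nabla)u)$. The Sobolev embeddings place $(u\cdot\nabla)u$ successively in $L^{3/2}$, $L^2$, $L^6$ and $L^{12}$, each time with norm at most $C_Ra^2$. □

## 3. Existence of Weak Solutions in Two Dimensions

In this section $n=2$ and $f\in C^1(\overline\Omega)$. The measure $\nu$ is supported in $[0,R]$ and has mean $\bar\rho$. Let $Q:[0,1]\to[0,R]$ be a nondecreasing function with distribution $\nu$.

We shall start from the constant density $\bar\rho$ and replace it, in infinitely many steps, by thin layers along regular streamlines.

Let $\psi\in C^1(\overline\Omega)$, let $D\subset\{\nabla\psi\ne0\}$ be measurable, and let $N\in\mathbb N$. Denote by $\xi$ the fractional part of $N\psi$. If $|D|>0$, put

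$$
H(t)=\frac{|\{x\in D:\xi(x)\le t\}|}{|D|},\qquad
\Theta(N,\psi,D)=\mathbf 1_D\big(Q(H(\xi))-\bar\rho\big).
$$

If $|D|=0$, put $\Theta=0$.

**Lemma 3.** *The function $\bar\rho+\Theta(N,\psi,D)$ has distribution $\nu$ on $D$. Suppose that $\psi_k\to\psi$ in $C^1(\overline\Omega)$, $D_k\subset\{\nabla\psi_k\neq0\}$ and $\mathbf 1_{D_k}\to\mathbf 1_D$ in $L^1$. Then:*

*(a) $\Theta(N,\psi_k,D_k)\to\Theta(N,\psi,D)$ in $L^2$ for fixed $N$;*

*(b) $\Theta(N_k,\psi_k,D_k)\rightharpoonup0$ in $L^2$ if $N_k\to\infty$.*

**Proof.** We may assume $|D|>0$. The level sets of $\psi$ meet $D$ in null sets. Hence $H$ is continuous and $H(\xi)$ is uniformly distributed in $[0,1]$ on $D$. This proves the first assertion.

In (a), $\xi_k\to\xi$ almost everywhere on $D$. The monotone functions $H_k$ therefore converge uniformly to $H$. Since $Q$ has countably many discontinuities, $Q(H_k(\xi_k))\to Q(H(\xi))$ almost everywhere on $D$.

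For (b), let $g$ be a bounded 1-periodic Borel function of mean zero. Its primitive $\tilde g$ is bounded, so

$$g(N_k\psi_k)\nabla\psi_k=N_k^{-1}\nabla\big(\tilde g(N_k\psi_k)\big)\to0$$

in distributions. Thus $g(N_k\psi_k)\rightharpoonup0$ on $\{\nabla\psi\ne0\}$. Taking $g=\mathbf 1_{[0,t]}-t$ on $[0,1)$ gives $H_k(t)\to t$, uniformly by monotonicity. Consequently, for continuous $\tilde Q$,

$$\mathbf 1_{D_k}\Big(\tilde Q(H_k(\xi_k))-\int_0^1\tilde Q\Big)\rightharpoonup0 .$$

Since $H_k(\xi_k)$ is uniformly distributed on $D_k$, replacing $\tilde Q$ by $Q$ causes an $L^1$ error of at most $2|\Omega|\,\|Q-\tilde Q\|_{L^1}$. Assertion (b) follows. □

Next we set up a fixed-point problem. Suppose $0\le\rho\le R$, $v\in\mathbf V$ and $\operatorname{div}(\rho v)=0$. By (4) and the Lax–Milgram lemma, the problem

$$-\Delta u+\kappa\rho(v\cdot\nabla)u+\nabla\pi=\rho^\beta f$$

has a unique solution $u=T(\rho,v)\in\mathbf V$. It satisfies $\|\nabla u\|_{L^2}\le M_1$, with $M_1$ independent of $\rho$ and $v$. If also $\|\nabla v\|_{L^2}\le M_1$, then Lemma 1, first with $q=3/2$ and then with $q=4$, gives a uniform bound $\|u\|_{W^{2,4}}\le M_2$. The set

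$$\mathcal K=\{v\in\mathbf V:\|\nabla v\|_{L^2}\le M_1,\ \|v\|_{W^{2,4}}\le M_2\}$$

is convex and compact in $C^1(\overline\Omega)$, and we give it this topology. Compactness and uniqueness show that, for pairs as above,

$$
v_k\to v\text{ in }\mathcal K,\quad\rho_k\rightharpoonup\rho\text{ in }L^2
\quad\Longrightarrow\quad
\operatorname{div}(\rho v)=0,\quad T(\rho_k,v_k)\to T(\rho,v)\text{ in }\mathcal K.\tag{5}
$$

The extension of $v\in\mathcal K$ by zero has a unique compactly supported stream function $\psi_v$, with $v=(\partial_2\psi_v,-\partial_1\psi_v)$. It depends continuously on $v$ in $C^2(\overline\Omega)$.

A *density rule* is a continuous map $P:\mathcal K\to L^2(\Omega)$ such that $0\le P(v)\le R$ and $P(v)$ is a Borel function of $\psi_v$. By (3), $\operatorname{div}(P(v)v)=0$. By (5) and Schauder's theorem,

$$\operatorname{Sol}(P)=\{v\in\mathcal K:v=T(P(v),v)\}$$

is nonempty and compact. Each of its elements gives a weak solution $(P(v),v)$.

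To select regular streamlines continuously in $v$, define

$$
c_v(t)=\min_{x\in\overline\Omega}\big(|v(x)|+|\psi_v(x)-t|\big),\qquad
\tau_\delta(t)=\delta+2\operatorname{dist}(t,\delta\mathbb Z),
$$

$$
\Omega_\delta(v)=\{x\in\Omega:c_v(\psi_v(x))>\tau_\delta(\psi_v(x))\}.
$$

**Lemma 4.** *For $v\in\mathcal K$ and $\delta>0$:*

*(a) $|v|>\delta$ on $\Omega_\delta(v)$, and $\Omega_\delta(v)\subset\Omega_{\delta'}(v)$ whenever $\delta'\le\delta/2$;*

*(b) if $\delta_k\to0$, then $\bigcup_k\Omega_{\delta_k}(v)=\{v\ne0\}$ up to a null set;*

*(c) the map $v\mapsto\mathbf 1_{\Omega_\delta(v)}$ is continuous from $\mathcal K$ to $L^1$.*

**Proof.** Part (a) follows from $c_v(\psi_v(x))\le|v(x)|$ and $\delta\le\tau_\delta\le2\delta$.

The zeros of $c_v$ are the critical values of $\psi_v$ on $\overline\Omega$. They form a null set, by Sard's theorem and because $\psi_v$ takes finitely many values on $\Gamma$. Hence $v=0$ almost everywhere on their preimage, which proves (b).

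The function $c_v$ is 1-Lipschitz, whereas $\tau_\delta$ has slopes $\pm2$. So $c_v(t)=\tau_\delta(t)$ holds for only finitely many $t$ in the range of $\psi_v$. The corresponding level sets are regular and hence null. At every other point, membership in $\Omega_\delta(v)$ is unchanged by small perturbations of $v$. This proves (c). □

When $\beta=1$, we shall assume one of the following conditions:

$$
\text{(i) }\operatorname{curl}f\ne0\text{ a.e. on }\{f\ne0\};\qquad\text{(ii) }\operatorname{curl}f\equiv0.\tag{6}
$$

**Lemma 5.** *Let $\beta=1$ and $\bar\rho>0$. Suppose that $f$ satisfies (i) or (ii) and is not a gradient. Let $(\rho,u)$ be a weak solution with $u\in\mathcal K$ and $\rho=\bar\rho$ on $O=\{x\in\Omega:|u|<\delta\}$. Then $u\ne0$ almost everywhere on $\{f\ne0\}$.*

**Proof.** In $O$, the vorticity $\omega\in H^1$ satisfies

$$-\Delta\omega+\kappa\bar\rho\,u\cdot\nabla\omega=\bar\rho\operatorname{curl}f.$$

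Thus $\omega\in H^2_{\rm loc}(O)$. Almost everywhere on $\{u=0\}$ we have, successively, $\omega=0$, $\nabla\omega=0$ and $\Delta\omega=0$. Hence $\operatorname{curl}f=0$ there. This settles case (i).

In case (ii), the stream function is smooth in $O$ and solves an analytic elliptic equation. So $u$ is analytic in $O$ [13]. If $|\{u=0\}|>0$, then $u$ vanishes on a component of $O$. By continuity of $u$, this component is also closed in $\Omega$. Therefore $u\equiv0$, $\rho\equiv\bar\rho$ and $\bar\rho f=\nabla\pi$, a contradiction. □

**Theorem 1** (Existence)**.** *Let $n=2$, $\kappa,\beta\in\{0,1\}$ and $f\in C^1(\overline\Omega)$. If $\beta=1$, assume (i) or (ii) in (6). Then problem NS-PD has a solution for every compactly supported probability measure $\nu$ on $[0,\infty)$. If $\nu$ is not a point mass, it has infinitely many solutions.*

**Proof.** For a point mass, use the rule $P\equiv\bar\rho$. Otherwise $\bar\rho>0$ and no solution has constant density. It then suffices to find, for each $\varepsilon>0$, a solution with $\|\rho-\bar\rho\|_{H^{-1}}\le2\varepsilon$.

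Suppose first that $\beta=1$ and $f=\nabla\phi$. Put $D=\{f\ne0\}$, $u=0$ and

$$\rho=\bar\rho+\Theta(N,\phi,D)+\Theta(N,x_1,\Omega\setminus D).$$

By (3), $\rho f$ is a gradient. Lemma 3 gives the conclusion for large $N$.

In the remaining cases, put $\Sigma=\{f\ne0\}$ if $\beta=1$, and $\Sigma=\varnothing$ if $\beta=0$. Take $\delta_0$ so large that $\Omega_{\delta_0}(v)=\varnothing$ for all $v\in\mathcal K$, and let $P_0\equiv\bar\rho$. We choose $\delta_k\le\delta_{k-1}/2$ and $N_k$ inductively, and set

$$
\theta_k(v)=\Theta\big(N_k,\psi_v,\Omega_{\delta_k}(v)\setminus\Omega_{\delta_{k-1}}(v)\big),\qquad P_k=P_{k-1}+\theta_k.
$$

By Lemmas 3 and 4, $P_k$ is a density rule. The function $P_k(v)$ has distribution $\nu$ on $\Omega_{\delta_k}(v)$ and equals $\bar\rho$ elsewhere. The sets

$$\mathcal U_k=\{v\in\mathcal K:|\Sigma\setminus\Omega_{\delta_i}(v)|<1/i\text{ for }1\le i\le k\},\qquad\mathcal U_0=\mathcal K,$$

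are open in $\mathcal K$. Our choices will ensure that

$$
\operatorname{Sol}(P_k)\subset\mathcal U_k,\qquad\sup_{v\in\mathcal K}\|\theta_k(v)\|_{H^{-1}}\le2^{-k}\varepsilon.\tag{7}
$$

Assume $\operatorname{Sol}(P_{k-1})\subset\mathcal U_{k-1}$. By Lemmas 4 and 5, the continuous functions

$$v\mapsto|\Sigma\setminus\Omega_{2^{-l}\delta_{k-1}}(v)|$$

decrease to zero on the compact set $\operatorname{Sol}(P_{k-1})$ as $l\to\infty$. Dini's theorem gives $\delta_k$ such that $\operatorname{Sol}(P_{k-1})\subset\mathcal U_k$.

Now let $N_k\to\infty$. Lemma 3(b) and compactness of $\mathcal K$ give $\theta_k\to0$ in $H^{-1}$, uniformly on $\mathcal K$. By (5), every limit point of elements of the corresponding sets $\operatorname{Sol}(P_k)$ lies in $\operatorname{Sol}(P_{k-1})$. Since $\mathcal U_k$ is open, (7) holds for large $N_k$.

Choose $u_k\in\operatorname{Sol}(P_k)$. Along a subsequence, $u_k\to u$ in $\mathcal K$ and $P_k(u_k)\rightharpoonup\rho$. By (5), $(\rho,u)$ is a weak solution. For $k\ge i$, we have $P_k(u_k)=P_i(u_k)$ on $\Omega_{\delta_i}(u_k)$. Passing to the limit gives

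$$\rho=P_i(u)\text{ on }\Omega_{\delta_i}(u),\qquad|\Sigma\setminus\Omega_{\delta_i}(u)|\le1/i .$$

Put $Z=\Omega\setminus\bigcup_i\Omega_{\delta_i}(u)$. Then $\rho$ has distribution $\nu$ on $\Omega\setminus Z$. Moreover, $|Z\cap\Sigma|=0$, and $u=0$ almost everywhere on $Z$ by Lemma 4(b). Changing $\rho$ on $Z$ therefore affects neither $\rho u$ nor $\rho^\beta f$. We replace $\rho$ by

$$\bar\rho+\sum_{i\ge1}\theta_i(u)+\Theta(N,x_1,Z).$$

This density satisfies (2). By (7) and Lemma 3(b), it is within $2\varepsilon$ of $\bar\rho$ in $H^{-1}$ for large $N$. □

**Corollary 1.** *The conclusion of Theorem 1 holds for every $f\in C^1(\overline\Omega)$ that is real-analytic in $\Omega$. It also holds for all $f$ in a dense $G_\delta$ subset of $\mathbf X$.*

**Proof.** An analytic force satisfies (i) or (ii).

The function $f\mapsto|\{\operatorname{curl}f=0\}|$ is upper semicontinuous on $\mathbf X$, so its zero set is a $G_\delta$. To prove density, cover almost all of $\Omega$ by disjoint discs $B(x_i,r_i)$ with closures in $\Omega$. On each disc, take the stream function $a_i\exp(-1/(r_i^2-|x-x_i|^2))$, with $a_i>0$ decreasing rapidly. The sum defines $f_1\in\mathbf X$ with $\operatorname{curl}f_1\ne0$ almost everywhere. For $f\in\mathbf X$, the sets $\{\operatorname{curl}(f+tf_1)=0\}$, $t\in\mathbb R$, have pairwise null intersections. All but countably many of them are therefore null. □

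## 4. Nonexistence in Three Dimensions

### 4.1. The Domain and the Reference Flow

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and

$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix}=e^B,$$

where $B$ is symmetric and trace-free. Let $M$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(y,s+1)\sim(Ay,s)$. The set $\{y=0\}$ is a closed curve $\gamma$ in $M$.

Near $\gamma$, the variables $z=e^{sB}y$ and $s\in\mathbb R/\mathbb Z$ are coordinates, and $dz\,ds=dy\,ds$. Write $z=re_r$, with $e_r=(\cos\theta,\sin\theta)$ and $e_\theta=(-\sin\theta,\cos\theta)$. Replacing $\gamma$ by the torus $\{r=0\}$ gives a compact manifold $\widehat M$ with boundary. It has collar coordinates $(r,\theta,s)$, $0\le r\le r_0<1$.

The exterior of the figure-eight knot in $S^3$ fibres over the circle, with fibre a once-holed torus and monodromy $A$ [14, Chapter 5]. It is therefore diffeomorphic to $\widehat M$. Stereographic projection from a point of the removed tube realizes it as a smooth bounded domain in $\mathbb R^3$, a ball with a knotted tunnel.

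From now on, $\Omega$ is any smooth bounded domain whose closure is diffeomorphic to $\widehat M$, and we identify the two. Extend $r$ smoothly so that $r_0<r\le2r_0$ outside the collar. Then $r$ is comparable to $\operatorname{dist}(x,\Gamma)$. For $0\le s\le1$, it is also comparable to the distance $|y|$ from $y$ to $0$ in $\mathbb T^2$.

Write Lebesgue measure as $dx=J\,dy\,ds$. In the collar, $dx=j\,dr\,d\theta\,ds$, where $j$ is smooth and positive up to $\Gamma$, and $J=j/r$. The *reference flow* is

$$u_0=J^{-1}\partial_s\qquad\text{in the coordinates }(y,s).$$

It is divergence-free. In collar coordinates,

$$u_0=\frac rj\big(\partial_s+r(Be_r\cdot e_r)\,\partial_r+(Be_r\cdot e_\theta)\,\partial_\theta\big).$$

Thus $u_0\in C^\infty(\overline\Omega)$ and $u_0=0$ on $\Gamma$.

We now define the norm in which perturbations of $u_0$ are measured. For $w=w^r\partial_r+w^\theta\partial_\theta+w^s\partial_s$ in the collar and $k\in\{0,1,2\}$, put

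$$
E_k(w)=\sum_{a+b\le k}\left(\frac{|(r\partial_r)^a\partial_\theta^bw^r|}{r^2}+\frac{|(r\partial_r)^a\partial_\theta^bw^\theta|+|(r\partial_r)^a\partial_\theta^bw^s|}{r}\right).
$$

Outside the collar, put $E_k(w)=\sum_{i\le k}|\nabla^iw|$. Fix $p=10/9$ and define

$$
\|w\|_*=\|E_1(w)\|_{L^\infty(\Omega)}+\|r^{1/p-1}E_2(w)\|_{L^p(\Omega)}.
$$

Directly from the definition,

$$
E_k(w)\le Cr^{-2}\sum_{i\le k}|\nabla^iw|.\tag{8}
$$

A better bound holds if $w$ is divergence-free, vanishes on $\Gamma$, and is of class $C^{k+2}$ on $\{r\le r_1\}$, where $r_1\le r_0$. The identity

$$\partial_r(jw^r)+\partial_\theta(jw^\theta)+\partial_s(jw^s)=0$$

then gives $\partial_rw^r=0$ on $\Gamma$. Taylor's formula in $r$ yields

$$
E_k(w)\le C\|w\|_{C^{k+2}(\{r\le r_1\})}\quad\text{on }\{r\le r_1\},\tag{9}
$$

with $C$ independent of $r_1$.

### 4.2. The Transport Equation near the Reference Flow

The following lemma is a weak form of the Hopf argument, in the spirit of Mautner [15]. The regularity of the invariant directions comes from the usual graph transform [16].

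**Lemma 6.** *There is $\varepsilon_1>0$ with the following property. Let $F$ be a bi-Lipschitz homeomorphism of $\mathbb T^2$ such that*

$$F^{\pm1}\in W^{2,p},\qquad|D(F^{\pm1})-A^{\pm1}|\le\varepsilon_1\quad\text{a.e.}$$

*Suppose that $F$ preserves a measure $m_0\,dy$ with $1/2\le m_0\le2$. Then every $\varrho\in L^\infty(\mathbb T^2)$ satisfying $\varrho\circ F=\varrho$ is constant.*

**Proof.** Use orthonormal axes in which $A=\operatorname{diag}(\lambda,\lambda^{-1})$, where $\lambda=(3+\sqrt5)/2$. Write

$$DF=\begin{pmatrix}a&b\\c&e\end{pmatrix},\qquad G(DF,t)=\frac{et-b}{a-ct}.$$

We have $G(A,t)=\lambda^{-2}t$, with $\lambda^{-2}<1/6$ and $2<\lambda<3$. Hence, for small $\varepsilon_1$ and $|t|\le1/2$,

$$|G|\le\tfrac12,\qquad|\partial_tG|\le\tfrac16,\qquad|DF|\le3,\qquad|ct+e|\le\tfrac12 .$$

The iteration $\alpha_0=0$, $\alpha_{k+1}=G(DF,\alpha_k\circ F)$ converges in $L^\infty$ to a function $\alpha$ with $|\alpha|\le1/2$. The chain rule and invariance of $m_0\,dy$ give

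$$\|\nabla\alpha_{k+1}\|_{L^p(m_0dy)}\le C\|D^2F\|_{L^p}+\tfrac12\|\nabla\alpha_k\|_{L^p(m_0dy)}.$$

Thus $\alpha\in W^{1,p}$. The field $X^s=(\alpha,1)$ satisfies

$$DF\,X^s=(c\alpha+e)\,X^s\circ F,$$

and therefore $|D(F^k)X^s|\le2^{1-k}$.

Let $Y=\zeta X^s$, where $\zeta\in W^{1,p}\cap L^\infty$. For smooth $\varphi$,

$$\int(\varphi\circ F^k)\operatorname{div}Y=-\int\big((\nabla\varphi)\circ F^k\big)\cdot D(F^k)Y\longrightarrow0 .$$

Invariance of $\varrho$ and of the measure also gives

$$\Big|\int(\varrho-\varphi\circ F^k)\operatorname{div}Y\Big|\le4\|\varrho-\varphi\|_{L^{p'}}\|\operatorname{div}Y\|_{L^p}.$$

Let $k\to\infty$, and then let $\varphi\to\varrho$ in $L^{p'}$. We obtain $\int\varrho\operatorname{div}Y=0$.

Applying the argument to $F^{-1}$ gives the same identity for multiples of a field $X^u=(1,\alpha')$, where $\alpha'\in W^{1,p}$ and $|\alpha'|\le1/2$. Since $\det(X^u,X^s)\ge3/4$, every smooth vector field has the form $\zeta X^s+\zeta'X^u$ with $\zeta,\zeta'\in W^{1,p}\cap L^\infty$. Hence $\nabla\varrho=0$ in distributions. □

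**Lemma 7.** *There is $\varepsilon_2>0$ with the following property. If $w\in W^{2,12}(\Omega)$, $\operatorname{div}w=0$ and $\|w\|_*\le\varepsilon_2$, then every $\rho\in L^\infty(\Omega)$ satisfying $\operatorname{div}(\rho(u_0+w))=0$ is constant.*

**Proof.** *Step 1: change of coordinates.* Lift $w$ to $(\mathbb T^2\setminus\{0\})\times\mathbb R$ and write

$$Jw=W\cdot\partial_y+W_3\,\partial_s.$$

In the collar,

$$W_3=\frac{jw^s}{r},\qquad W=e^{-sB}\Big(\frac{jw^r}{r}\,e_r+jw^\theta e_\theta-W_3Bz\Big).$$

For any function $g$, we have $|\nabla_z^ig|\le Cr^{-i}\sum_{a+b\le i}|(r\partial_r)^a\partial_\theta^bg|$. Consequently, for $0\le s\le1$ and $i=0,1,2$,

$$|\nabla_y^iW|\le Cr^{1-i}E_i(w),\qquad|\nabla_y^iW_3|\le Cr^{-i}E_i(w).$$

These bounds are immediate outside the collar.

Put $m=1+W_3$ and $U=W/m$, so that

$$J(u_0+w)=m(\partial_s+U\cdot\partial_y).$$

For small $\varepsilon_2$, we have $1/2\le m\le2$ and, for $0\le s\le1$,

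$$
|U|\le C\varepsilon_2|y|,\qquad|\nabla_yU|\le C\varepsilon_2,\qquad|\nabla_y^2U|\le Cr^{-1}E_2(w).
$$

Set $U(0,s)=0$. Then $U(\cdot,s)$ is Lipschitz on $\mathbb T^2$, with constant $C\varepsilon_2$. Since $dy\,ds\le Cr\,dx$, we also have $\nabla_y^2U\in L^p(\mathbb T^2\times(0,1))$. The point $y=0$ contributes nothing to the distributional second derivatives, because $\nabla_yU$ is bounded.

*Step 2: the return map.* Let $\Phi_s$ be the flow of $dy/ds=U(y,s)$, with $\Phi_0=\mathrm{id}$. It fixes $0$, is bi-Lipschitz, and satisfies $|D(\Phi_1^{\pm1})-I|\le C\varepsilon_2$.

If $U$ is smooth in $y$, Gronwall's inequality gives

$$|D^2\Phi_1(y)|\le C\int_0^1|\nabla_y^2U(\Phi_s(y),s)|\,ds .$$

The constant, and the upper and lower bounds for the Jacobians of $\Phi_s$, depend only on the Lipschitz bound. Mollifying $U$ in $y$ and passing to the limit therefore shows that $\Phi_1\in W^{2,p}$. The backward flow gives $\Phi_1^{-1}\in W^{2,p}$. For small $\varepsilon_2$, the map $F=A\circ\Phi_1$ thus satisfies the regularity and closeness assumptions of Lemma 6.

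The identification defining $M$ gives

$$m(y,s+1)=m(Ay,s),\qquad\rho(y,s+1)=\rho(Ay,s),\qquad AU(y,s+1)=U(Ay,s).$$

The last identity and uniqueness for the flow imply $A\circ\Phi_{s+1}=\Phi_s\circ F$.

*Step 3: the density.* On $(\mathbb T^2\setminus\{0\})\times\mathbb R$ we have

$$\partial_s(\rho m)+\operatorname{div}_y(\rho mU)=0,$$

and the same equation holds with $\rho=1$. Since $w\in C^1$, the map $(y,s)\mapsto(\Phi_s(y),s)$ is a $C^1$ diffeomorphism of this set. Changing variables in the weak formulation shows that

$$(\rho m)(\Phi_s(y),s)\det D\Phi_s(y)$$

is independent of $s$. Using this both for $1$ and for $\rho$, we obtain

$$m(\Phi_s(y),s)\det D\Phi_s(y)=m(y,0),\qquad\rho(\Phi_s(y),s)=\varrho(y)\quad\text{a.e.},$$

for some $\varrho\in L^\infty(\mathbb T^2)$.

The first identity, at $s=1$, says that $F$ preserves $m(y,0)\,dy$. The second gives, for almost every $(y,s)$,

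$$\varrho(y)=\rho(\Phi_{s+1}(y),s+1)=\rho(\Phi_s(F(y)),s)=\varrho(F(y)).$$

By Lemma 6, $\varrho$ is constant, and so is $\rho$. □

### 4.3. Weighted Estimates for the Stokes Problem

Put $[h]=\|r^{-3/2}h\|_{L^{12}(\Omega)}$. Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and is supported in $[0,1)$.

**Lemma 8.** *If $[h]<\infty$, then $\|Sh\|_*\le C[h]$.*

**Proof.** Assume $[h]=1$. For $\ell=2^{-i}r_0$, $i\ge0$, let $h_\ell=h\mathbf 1_{\{\ell<r\le2\ell\}}$. The series $\sum_\ell Sh_\ell$ converges to $Sh$ in $W^{2,12}$. It suffices to prove

$$
\|Sh_\ell\|_*\le C\ell^{1/20}.\tag{10}
$$

Let $w=Sh_\ell$, with mean-zero pressure $\pi$. We have $\|h_\ell\|_{L^{12}}\le C\ell^{3/2}$. Hardy's inequality gives $\|h_\ell\|_{W^{-1,12}}\le C\ell^{5/2}$. By Lemma 1,

$$
\|w\|_{W^{1,12}}+\|\pi\|_{L^{12}}\le C\ell^{5/2},\qquad\|w\|_{W^{2,12}}\le C\ell^{3/2}.\tag{11}
$$

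Let $L_k=\{x\in\Omega:r<2^{-k}\ell\}$. Hardy's inequality also gives $\|w\|_{L^{12}(L_0)}\le C\ell^{7/2}$. We claim that

$$
\|w\|_{W^{k,12}(L_k)}+\|\pi\|_{W^{k-1,12}(L_k)}\le C\ell^{7/2-k},\qquad1\le k\le5.\tag{12}
$$

The case $k=1$ follows from (11). Suppose that (12) holds up to order $k$, and put $\chi_k=\chi(2^kr/\ell)$. Since $h_\ell=0$ on $L_0$, the pair $(\chi_kw,\chi_k\pi)$ solves the problem of Lemma 1 with data

$$h'=-2(\nabla\chi_k\cdot\nabla)w-w\Delta\chi_k+\pi\nabla\chi_k,\qquad g'=w\cdot\nabla\chi_k .$$

The bounds $|\nabla^i\chi_k|\le C\ell^{-i}$ and the estimates already proved give

$$\|h'\|_{W^{k-1,12}}+\|g'\|_{W^{k,12}}\le C\ell^{5/2-k}.$$

The mean of $\chi_k\pi$ is $O(\ell^{5/2})$. Since $\chi_k=1$ on $L_{k+1}$, Lemma 1 proves (12) at order $k+1$.

We now use the Gagliardo–Nirenberg inequality in the form

$$\|g\|_{L^\infty(\Omega)}\le C\big(\ell^{-1/4}\|g\|_{L^{12}(\Omega)}+\ell^{3/4}\|g\|_{W^{1,12}(\Omega)}\big).$$

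Applying it to derivatives of $w$ and of $\chi_5w$ gives

$$\|w\|_{C^1(\overline\Omega)}\le C\ell^{9/4},\qquad\|w\|_{C^3(\overline{L_6})}\le C\ell^{1/4},\qquad\|w\|_{C^4(\overline{L_6})}\le C\ell^{-3/4}.$$

By (9) in $L_6$ and (8) outside $L_6$, we have $E_1(w)\le C\ell^{1/4}$ throughout $\Omega$.

For the second part of the norm, recall that $1/p=9/10$. Estimate (9) gives

$$\|r^{1/p-1}E_2(w)\|_{L^p(L_6)}\le C\ell^{-3/4}\ell^{2/p-1}=C\ell^{1/20}.$$

Outside $L_6$, use (8), (11) and Hölder's inequality, with $1/q=1/p-1/12=49/60$:

$$\|r^{1/p-1}E_2(w)\|_{L^p(\Omega\setminus L_6)}\le C\|r^{-21/10}\|_{L^q(\Omega\setminus L_6)}\,\ell^{3/2}\le C\ell^{13/60}.$$

This proves (10). □

The natural force $-\Delta u_0$ need not vanish on $\Gamma$, so Lemma 8 does not apply to its product with the density. The next lemma removes this obstacle.

**Lemma 9.** *For every $\varepsilon>0$, there is $f_0\in C_c^\infty(\Omega)$ such that $\|Sf_0-u_0\|_*<\varepsilon$.*

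**Proof.** In this proof, $O(r^k)$ denotes $r^k$ times a field that is smooth up to $\Gamma$.

Suppose that the Stokes residual of a smooth velocity and pressure in the collar is $r^k\mathbf c$, with $\mathbf c$ smooth. Write $\mathbf c=\mathbf a+b\nabla r$, where $\mathbf a\perp\nabla r$, and set

$$
v_k=\operatorname{curl}\frac{r^{k+3}\,\mathbf a\times\nabla r}{(k+1)(k+2)(k+3)|\nabla r|^4},\qquad\pi_k=-\frac{r^{k+1}b}{k+1}.
$$

Then

$$v_k=\frac{r^{k+2}\mathbf a}{(k+1)(k+2)|\nabla r|^2}+O(r^{k+3}),\qquad-\Delta v_k+\nabla\pi_k=-r^k\mathbf c+O(r^{k+1}).$$

Apply this correction to $(u_0,0)$ with $k=0$ and then with $k=1$. We obtain smooth $\mathbf b$ and $\tilde\pi$ in the collar such that

$$-\Delta\big(u_0+\operatorname{curl}(r^3\mathbf b)\big)+\nabla\tilde\pi=O(r^2).$$

For $\delta<r_0$, put $\phi(r)=r^3\chi(r/\delta)$ and

$$v=\operatorname{curl}(\phi\mathbf b)=\phi'\,\nabla r\times\mathbf b+\phi\operatorname{curl}\mathbf b.$$

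The first summand has zero $r$-component. Moreover, for $a\le2$ and uniformly in $\delta$,

$$|(r\partial_r)^a\phi'|\le Cr^2,\qquad|(r\partial_r)^a\phi|\le Cr^3.$$

Hence $E_2(v)\le Cr\mathbf 1_{\{r\le\delta\}}$ and $\|v\|_*\le C\delta$. Fix $\delta$ so that $\|v\|_*<\varepsilon/2$.

The smooth field $h=-\Delta(u_0+v)+\nabla(\chi(r/\delta)\tilde\pi)$ satisfies $Sh=u_0+v$ and $|h|\le C_\delta r^2$. Put $f_0=(1-\chi(r/\delta'))h$. Then $f_0\in C_c^\infty(\Omega)$ and $[f_0-h]\to0$ as $\delta'\to0$. Lemma 8 completes the proof. □

**Lemma 10.** *If $u\in\mathbf V\cap W^{2,12}(\Omega)$, then $|(u\cdot\nabla)u|\le Cr^{3/2}\|u\|_{W^{2,12}}^2$.*

**Proof.** Normalize $\|u\|_{W^{2,12}}=1$, so that $u$ is bounded in $C^{1,1/2}(\overline\Omega)$. Given $x$, let $x_0$ be a nearest point of $\Gamma$, with unit normal $\mathbf n$. Since $u|_\Gamma=0$, the Jacobian matrix at $x_0$ has the form $G=\mathbf t\otimes\mathbf n$. Its trace is zero, so $G^2=0$. Now multiply the expansions

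$$Du(x)=G+O(r^{1/2}),\qquad u(x)=G(x-x_0)+O(r^{3/2}).$$

The leading term $G^2(x-x_0)$ vanishes, and the remaining terms are $O(r^{3/2})$. □

### 4.4. Nonexistence of Nonhomogeneous Steady States

**Theorem 2** (Nonexistence)**.** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain whose closure is diffeomorphic to the exterior of the figure-eight knot. Let $\kappa,\beta\in\{0,1\}$ and $R\ge1$. There exist $f_*\in C_c^\infty(\Omega)$ and $\varepsilon>0$ such that the following holds for every $f\in\mathbf X$ with $\|f-f_*\|_{C^2}<\varepsilon$.*

*If $(\rho,u)$ is a weak solution of (1) with $0\le\rho\le R$ and, when $\beta=1$, with $\|\rho-1\|_{L^1}\le\varepsilon$, then $\rho$ is constant.*

*Consequently, problem NS-PD has no solution for any probability measure $\nu$ on $[0,R]$ that is not a point mass and, when $\beta=1$, satisfies $|\Omega|\int|t-1|\,d\nu\le\varepsilon$.*

**Proof.** By Lemma 9, fix $f_0\in C_c^\infty(\Omega)$ with $\|Sf_0-u_0\|_*<\varepsilon_2/2$. Put $f_*=t_0f_0$, where $0<\varepsilon\le t_0\le1$ will be chosen below. Constants may depend on $\Omega$, $R$ and $f_0$, but not on $t_0$, $\varepsilon$, $f$ or the solution.

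We have $\|\rho^\beta f\|_{L^\infty}\le Ct_0$. For small $t_0$, Lemma 2 therefore gives $\|u\|_{W^{2,12}}\le Ct_0$. The momentum equation reads

$$t_0^{-1}u-u_0=(Sf_0-u_0)+Sh,$$

where

$$h=t_0^{-1}\rho^\beta(f-f_*)+(\rho^\beta-1)f_0-\kappa t_0^{-1}\rho\,(u\cdot\nabla)u.$$

Since $f-f_*\in\mathbf X$, Taylor's formula gives $|f-f_*|\le C\varepsilon r^2$. The second term of $h$ vanishes if $\beta=0$. If $\beta=1$, then

$$[(\rho-1)f_0]\le C\|\rho-1\|_{L^{12}}\le C\varepsilon^{1/12}.$$

Lemma 10 bounds the third term. Together with Lemma 8, these estimates yield

$$\|Sh\|_*\le C\big(\varepsilon/t_0+\varepsilon^{1/12}+t_0\big).$$

Choose first $t_0$ and then $\varepsilon$ so that the right-hand side is at most $\varepsilon_2/2$. The field $w=t_0^{-1}u-u_0$ then satisfies the hypotheses of Lemma 7. Since

$$\operatorname{div}(\rho(u_0+w))=t_0^{-1}\operatorname{div}(\rho u)=0,$$

the density is constant. □

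**Remark 1.** The proof allows $f_*$ to be arbitrarily small. For $\beta=1$, the theorem covers two fluids of nearly equal density in any proportion. It also covers a small volume of fluid of any density in $[0,R]$ inside a fluid of density one. No regularity of the interface is assumed.

## 5. Conclusions

The distribution of the density does not parametrize steady nonhomogeneous flows. In the plane, under the hypotheses of Theorem 1, every nonconstant distribution belongs to infinitely many solutions. In the domains of Theorem 2, for an open set of forces in $\mathbf X$, the nonconstant distributions specified there belong to none. For those forces and distributions, no three-dimensional substitute for Frolov's representation can produce a solution.

There are two immediate consequences for such data. A distributed control problem with prescribed composition has no admissible state for an open set of controls. Also, the density of a time-dependent solution that conserves such a distribution cannot converge strongly in $L^1$ to the density of a steady state, since strong convergence preserves (2).

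Several questions remain. The counterexample uses the topology of the container, and we do not know whether it has an analogue in a ball. For the force $\rho f$, it does not cover densities far from constant in $L^1$. In the plane, forces $\rho f$ that satisfy neither condition in (6) are not treated. Both theorems assume constant viscosity.

## Appendix A

**Table A1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\nu$, $\bar\rho$ | prescribed distribution and its mean |
| $\kappa$, $\beta$ | parameters selecting inertia and the form of the force |
| $\mathbf X$ | $C^2$ forces vanishing on $\Gamma$ with their gradients |
| $S$, $T$ | Stokes and linearized solution operators |
| $\Theta$, $P_k$ | layering operation and density rules |
| $\Omega_\delta(v)$ | selected union of regular streamlines |
| $u_0$, $F$ | reference flow and return map |
| $r$ | boundary defining function in Section 4 |
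| $\Vert\cdot\Vert_*$, $[\,\cdot\,]$ | weighted norms for velocities and forces |
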